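\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\title{How Much Can One Buyer Hurt\\ a Dynamically Priced Unit-Demand Market?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who updates item prices between arrivals can obtain the optimal welfare $W$ from any known set of unit-demand buyers. Berger, Eden and Feldman [WINE'20] showed that every valuation outside gross-substitutes, when added to a suitable unit-demand market, rules out optimal dynamic pricing. In fact, one added buyer can leave the market worse off than it was without her. We determine by how much.

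On the positive side, for every $\varepsilon>0$ we give a dynamic pricing scheme whose social welfare, counting the added buyer's value, is at least $(2/3-\varepsilon)W$. The added buyer may have any monotone valuation, unknown to the seller, and the arrival order and tie breaking are adversarial. For any number of added buyers we guarantee $(\frac{\sqrt5-1}{2}-\varepsilon)W$. Both schemes run in time polynomial in the market size and $1/\varepsilon$, and both improve on the factor $1/2$ that follows from balanced prices.

On the negative side, $2/3$ is best possible, even with two items and a known added buyer. In contrast, if a single added buyer is known and gross-substitutes, then the optimum of the enlarged market is attainable. This is a converse to the theorem of Berger, Eden and Feldman.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider a seller who offers $m$ indivisible items to buyers arriving one at a time. Before each arrival the seller posts a price on every unsold item, without knowing who comes next. The buyer then takes any bundle that maximizes her value minus her payment. The seller's objective is social welfare.

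Cohen-Addad {\it et al.}~\cite{CEFF} proved that such \emph{dynamic prices} achieve the optimal welfare when the buyers are unit-demand and their values are known. Berger, Eden and Feldman showed that one more buyer suffices to break this guarantee.

\begin{theorem}[Maximal Domain Theorem for Dynamic Pricing \cite{BEF}]\label{thm:bef}
For every valuation that is not gross-substitutes, some market formed by this valuation and unit-demand valuations has no optimal dynamic pricing.
\end{theorem}

Call the unit-demand buyers \emph{regular} and the added buyer an \emph{outsider}, and let $W$ be the optimal welfare of the regular buyers alone. Theorem~\ref{thm:bef} says that the seller cannot make full use of the outsider. One might hope that the seller can at least obtain $W$, since a central planner could simply turn the outsider away. But prices cannot turn anyone away. An item that is cheap enough to attract a regular buyer is also available to the outsider.

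The following market is our running example. There are two items, $e$ and $f$. Regular buyer~1 values each of them at $2$, and regular buyer~2 values only $f$, at $1$. Thus $W=3$. The outsider has value $2$ for the pair and $0$ for a single item. Every optimal dynamic pricing for the regular buyers has $p_e<p_f<1$. At such prices the outsider takes both items if she comes first, and the welfare is $2$. If we raise the values of buyer~1, the same reasoning shows that prices which are optimal for the regular buyers can lose almost all of $W$. This leads to our question:

\begin{quote}
\textit{What fraction of the welfare of a unit-demand market can dynamic prices preserve when one arbitrary buyer is added to it?}
\end{quote}

Throughout, the welfare of an outcome includes the outsider's value for what she buys, while the benchmark is $W$. No constant fraction of the optimum of the \emph{enlarged} market can be guaranteed.\footnote{This is a standard example. One regular buyer values every item at $1$, and the outsider wants only the grand bundle, at value $m$. If the prices sum to at least $m$, the outsider may come first and buy nothing. Otherwise the regular buyer may come first and buy an item. The welfare is at most $1$ in both cases.}

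To our knowledge, the best bound that follows from earlier work is $1/2$, by the balanced prices of Feldman, Gravin and Lucier~\cite{FGL}. Fix an optimal matching and price each of its items at half of its value in the matching. If the item is sold, that half is collected as revenue. Otherwise its buyer obtains at least that much utility. This argument tolerates any number of outsiders.

\subsection{Our Results and Techniques}

Our main result is that the answer is $2/3$. In all statements there are $n$ regular buyers whose unit-demand valuations are known, and the arrival order and tie breaking are adversarial.

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is a dynamic pricing scheme that obtains welfare at least $(2/3-\varepsilon)W$ whenever at most one outsider arrives. The scheme uses no information about the outsider's valuation and runs in $poly(n,m,1/\varepsilon)$ time. For each fixed market and outsider valuation, it obtains at least $\frac23W$ when $\varepsilon$ is small enough.
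\end{theorem}

\begin{theorem}\label{thm:tight}
In the running example, no dynamic pricing scheme guarantees more than $\frac23W$, even if the seller knows the outsider's valuation.
\end{theorem}

The factor $1/2$ can also be beaten when there is no bound on the number of outsiders. Let $\rho=\frac{\sqrt5-1}{2}>0.618$.

\begin{theorem}\label{thm:many}
For every $\varepsilon>0$ there is a dynamic pricing scheme, running in $poly(n,m,1/\varepsilon)$ time per arrival, that obtains welfare at least $(\rho-\varepsilon)W$ for any number of outsiders with unknown valuations.
\end{theorem}

Finally, a single known outsider causes no loss if she is gross-substitutes.

\begin{theorem}\label{thm:converse}
Every market with one known gross-substitutes buyer and any number of regular buyers has a dynamic pricing scheme that obtains the optimal welfare of the whole market.
\end{theorem}

Together, Theorems~\ref{thm:bef} and~\ref{thm:converse} show that a valuation can be added to every unit-demand market without losing optimal dynamic pricing if and only if it is gross-substitutes.

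\subsubsection{Techniques: Positive Results.}

Split the value of each regular buyer into the price of her item and her utility. An outsider who takes the item pays its price, so only the utility is at risk. We insure it by keeping a \emph{reserve} of items off the market until the outsider has left. The reserve has a cost, since the buyers who would have bought those items go unserved.

For intuition, suppose that a buyer has value $1$ for each of several items priced at $t$. Without a backup item we secure $t$ out of $1$. With a backup we secure $1$ out of $1+t$, because we give up a sale worth $t$. The better option yields $\max\{t,1/(1+t)\}\ge\rho$. This is the source of the constant in Theorem~\ref{thm:many}. There the reserve cannot wait for the last outsider, so we give each buyer two backups and sell them at a markup.

To reach $2/3$ we let buyers share backups. A reserved item that is worth its price plus one buyer's utility can also cover a second buyer's utility, provided that the latter is at most the price. We find the right sharing by an ascending auction for \emph{halves} of items. Each buyer bids for three halves, and for a fourth only if those three are all cheap compared with her utility. The auction keeps the graph of holdings acyclic. On the resulting forest we construct three integral plans whose guarantees add up to at least $2W$, and we follow the best of them.

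\subsubsection{Techniques: Negative Results.}

In the running example, prices that deter the outsider either drive buyer~2 away or lead buyer~1 to take her item. This case analysis proves Theorem~\ref{thm:tight}. The outsider there has complementary values, but this is not needed for harm to occur. Using four copies of a similar market, we show that a known XOS outsider can also force the welfare below $W$ (Proposition~\ref{prop:xos}).

\vspace{0.1in}
\noindent{\bf Open problems.}
For many outsiders the best constant lies between $\rho$ and $2/3$, and we do not know its value. We also do not know the best constant for one known XOS outsider, or whether a known submodular outsider can force the welfare below $W$. Another direction is to allow multi-demand regular buyers.

\subsection{Related Work}

The need for coordinated tie breaking at Walrasian prices was pointed out in~\cite{CEFF,HMRRV}. After the unit-demand result of~\cite{CEFF}, optimal dynamic prices were found for multi-demand markets with few buyers or small caps~\cite{BEF,BBS,PX}, and for two buyers with certain matroid rank valuations~\cite{BKK}. These works assume that every buyer is known and aim at exact optimality. We use the dual approach of B\'erczi, B\'erczi-Kov\'acs and Sz\"ogi~\cite{BBS} to control the choices of the regular buyers. Feldman, Gravin and Lucier~\cite{FGLstable} study prices that may leave items unsold but must satisfy all demands simultaneously, and prove polynomial lower bounds against the optimum of the whole market.

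Our benchmark has a precedent in the work of Lucier and Paes Leme~\cite{LPL}, who analyze the generalized second price auction with additional ``byzantine'' bidders and compare it with the optimum of the rational bidders. Our arrival model is closest to the semi-online matching of Kumar {\it et al.}~\cite{KPSSV}, in which predicted and adversarial vertices are interleaved. There the algorithm sees each arrival and assigns it at most one vertex. Here prices are posted before the arrival, and one outsider may take many items.

Our auction adapts the ascending auctions of~\cite{DGS,Ber}. Rounding a fractional assignment along a forest is a standard technique; see Lenstra, Shmoys and Tardos~\cite{LST}. The analysis of backup prices in Section~\ref{sec:many} follows the revenue and utility argument of~\cite{FGL}.

\section{Preliminaries}\label{sec:prelim}

Let $M$ be the set of items and $N$ the set of regular buyers. Buyer $i\in N$ has a value $v_{ij}\ge0$ for item $j$, and values a bundle by its best item. An outsider has an arbitrary monotone valuation with value $0$ for the empty bundle. For a vector $z$ we write $z(S)=\sum_{s\in S}z_s$. For $A\subseteq N$ and $Z\subseteq M$, let $W(A,Z)$ be the maximum weight of a matching between $A$ and $Z$. Thus $W=W(N,M)$, and we assume $W>0$. Running times are for rational values and suppress a polynomial dependence on their encoding length.

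\vspace{0.1in}
\noindent{\bf Dynamic Pricing.}
In each round the seller prices the unsold items. An adversary then selects a buyer who has not yet arrived, together with one of her utility-maximizing bundles. The seller observes who came and what was bought. Every regular buyer eventually arrives. The \emph{welfare} is the sum of the values of all buyers for their bundles, which equals the revenue plus the sum of the utilities. Utilities are nonnegative, since a buyer may take nothing.

The seller can \emph{withhold} an item by pricing it at $\infty$. A finite price above $W$ would serve equally well for Theorems~\ref{thm:main} and~\ref{thm:many}: no regular buyer pays it, and if an outsider does, then the welfare exceeds $W$.

\vspace{0.1in}
\noindent{\bf Valuation Classes.}
A valuation is \emph{XOS} if it is a maximum of additive valuations. It is \emph{gross-substitutes} if, whenever a bundle is demanded and some prices are raised, its items with unchanged prices are contained in a bundle demanded at the new prices. Unit-demand and additive valuations are gross-substitutes.

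\vspace{0.1in}
\noindent{\bf Coverings.}
A \emph{covering} of $(A,Z)$ is a pair of nonnegative vectors $(u,p)$ with $u_i+p_j\ge v_{ij}$ for all $i\in A$ and $j\in Z$. The pair $ij$ is \emph{tight} if equality holds. Every covering satisfies $W(A,Z)\le u(A)+p(Z)$, and it is \emph{optimal} if this is an equality. We use the following known facts.

\begin{fact}\label{fact}
For every $A\subseteq N$ and $Z\subseteq M$:
\begin{enumerate}
\item (Linear programming duality.) An optimal covering exists. A matching and a covering are both optimal if and only if the matching uses only tight pairs and matches every $i$ with $u_i>0$ and every $j$ with $p_j>0$.
\item (\cite{Leo,GS}.) Some optimal covering has $p_j=W(A,Z)-W(A,Z\setminus\{j\})$ for all $j\in Z$.
\item (\cite[Lemma 6]{BBS}.) One can compute in polynomial time an optimal covering in which a pair is tight if and only if it lies in some optimal matching, and a buyer or item has coordinate $0$ if and only if some optimal matching leaves it unmatched.
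\end{enumerate}
\end{fact}

By part~1, an optimal covering stays optimal when we delete the endpoints of some pairs of an optimal matching, or a buyer whom an optimal matching leaves unmatched.

As in~\cite{BEF}, an item is \emph{legal} for buyer $i$ in $(A,Z)$ if some optimal matching gives it to her. Buying nothing is legal if some optimal matching leaves her unmatched. The next lemma says that the dynamic prices of~\cite{CEFF,BBS} can be chosen close to any optimal covering.

\begin{lemma}\label{lem:steer}
Let $(u,p)$ be an optimal covering of $(A,Z)$ and let $\eta>0$. One can compute in polynomial time prices $q\in(0,\infty]^Z$ such that:
\begin{enumerate}
\item $q_j\ge p_j-\eta$ for every $j\in Z$.
\item Every utility-maximizing bundle of a buyer $i\in A$ contains at most one item, is a legal choice in $(A,Z)$, and gives her utility at least $u_i-\eta$.
\end{enumerate}
\end{lemma}

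\begin{proof}
Take an inclusion-minimal $Z'\subseteq Z$ with $W(A,Z')=W(A,Z)$, and withhold $Z\setminus Z'$. Then $(u,p)$ is an optimal covering of $(A,Z')$, and every optimal matching of $(A,Z')$ uses all of $Z'$. Let $(u^0,p^0)$ be the covering of $(A,Z')$ from Fact~\ref{fact}(3), and set
\[
(u',q)=(1-\lambda)(u,p)+\lambda(u^0,p^0),
\]
where $\lambda\in(0,1]$ is small enough that no coordinate moves by more than $\eta$. This covering is optimal. Its tight pairs and zero coordinates are also tight and zero in $(u^0,p^0)$. In particular $q>0$, so no regular buyer takes two items. By Fact~\ref{fact}(1), the maximum utility of buyer $i$ is $u'_i\ge u_i-\eta$. She attains it only on a tight pair, or by buying nothing when $u'_i=0$. Both choices are legal.
\end{proof}

Applying Lemma~\ref{lem:steer} before every arrival yields welfare $W(A,Z)$ when no outsider comes.

\section{Dynamic Pricing with One Outsider}\label{sec:one}

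In this section we prove Theorem~\ref{thm:main}. We first reduce the problem to finding a static object, which we call a plan. We then describe the auction and turn its outcome into three plans.

\subsection{Plans}

\begin{definition}\label{def:plan}
For $\gamma>0$, a \emph{$\gamma$-plan} consists of a set $Y\subseteq M$ of offered items, a covering $(u,p)$ of $(N,M)$, and numbers $0\le g_i\le u_i$ for $i\in N$, such that
\begin{align}
W(N,Y)&\ge u(N)+p(Y)-\gamma,\label{eq:P1}\\
W(B,M\setminus Y)&\ge g(B)-\gamma\qquad\text{for every }B\subseteq N.\label{eq:P2}
\end{align}
The \emph{value} of the plan is $p(Y)+g(N)$.
\end{definition}

The set $M\setminus Y$ is the reserve, and $g_i$ is the insured part of the utility of buyer $i$.

\begin{lemma}\label{lem:plan}
Given a $\gamma$-plan of value $V$, there is a polynomial-time dynamic pricing scheme that obtains welfare at least $V-(2m+2)\gamma$ whenever at most one outsider arrives.
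\end{lemma}

\begin{proof}
Let $(u^*,p^*)$ be the optimal covering of $(N,Y)$ from Fact~\ref{fact}(2). Since $W(N,Y\setminus\{j\})\le u(N)+p(Y)-p_j$, inequality~\eqref{eq:P1} gives $p^*_j\ge p_j-\gamma$ for all $j\in Y$.

Let $A$ denote the regular buyers still to come and $Z$ the unsold items of $Y$. Until the outsider arrives, withhold $M\setminus Y$ and price $Z$ by Lemma~\ref{lem:steer}, applied to $(u^*,p^*)$ with $\eta=\gamma$. All choices are legal, so $(u^*,p^*)$ remains optimal for $(A,Z)$, and the welfare obtained so far is $W(N,Y)-W(A,Z)$. If no outsider comes, we end with $W(N,Y)\ge V-\gamma$.

Suppose that the outsider arrives in state $(A,Z)$ and buys $T\subseteq Z$. Her value is at least her payment, which is at least $p(T)-2m\gamma$. From then on we release the reserve and obtain the optimal welfare of the remaining market, using Lemma~\ref{lem:steer}. To bound this optimum, take an optimal matching of $(A,Z)$, and let $B$ be the buyers whom it matches into $T$. Their pairs weigh at most $u(B)+p(T)$. Delete these pairs and match $B$ into the reserve instead. By~\eqref{eq:P2}, the new matching weighs at least $W(A,Z)-u(B)-p(T)+g(B)-\gamma$.

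Adding the three contributions, the welfare is at least
\[
W(N,Y)-\big(u(B)-g(B)\big)-(2m+1)\gamma .
\]
Since $g\le u$, we have $u(B)-g(B)\le u(N)-g(N)$. The lemma now follows from~\eqref{eq:P1}.
\end{proof}

\subsection{An Auction for Halves of Items}

Let $K=\lceil 4n(m+1)/\varepsilon\rceil$. Rescale all values so that $\max_{i,j}v_{ij}=K$, and put $w_{ij}=\lceil v_{ij}\rceil$. The auction is a computation that the seller performs before anyone arrives.

Each item is split into two halves. Let $h_{ij}\in\{0,1,2\}$ be the number of halves of $j$ held by buyer $i$, and let $h_i=\sum_jh_{ij}$. We say that $i$ \emph{holds} $j$ if $h_{ij}>0$. These pairs are the edges of the \emph{holding graph}. The auction also maintains integers $u_i$ and $p_j$, and we write $s_{ij}=u_i+p_j-w_{ij}$ for the slack.

\begin{definition}
Item $j$ is \emph{expensive} for buyer $i$ if $w_{ij}\ge2u_i$, and \emph{cheap} for her otherwise. Buyer $i$ is \emph{content} if $u_i=0$, or $h_i=4$, or $h_i=3$ and she holds an item that is expensive for her.
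\end{definition}

Suppose that the holding graph has a cycle $i_1,j_1,i_2,j_2,\ldots,i_r,j_r,i_{r+1}=i_1$. Then $i_t$ and $i_{t+1}$ each hold one half of $j_t$. To \emph{cancel} the cycle, we either give both halves of every $j_t$ to $i_t$, or give both halves of every $j_t$ to $i_{t+1}$. Neither option changes any $h_i$ or creates an edge. The current value of $\sum_{i,j}h_{ij}s_{ij}$ is the average of its values under the two options, and we choose an option that does not increase it.

\vspace{5pt}
\begin{algorithm}[H]
\caption{Auction for Halves of Items.}\label{alg}
Set $u_i=K$, $p_j=0$ and $h_{ij}=0$ for all $i,j$\;
\While{some buyer $i$ is not content}{
  \eIf{$s_{ij}>0$ for every item $j$}{
    decrease $u_i$ by $1$\label{step:lower}\;
  }{
    choose an item $j$ with $s_{ij}=0$\;
    \eIf{a half of $j$ is unheld, or is held by a buyer $k$ with $s_{kj}=1$}{
      give this half to $i$, and cancel the cycle if one is created\label{step:give}\;
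    }{
      increase $p_j$ by $1$\label{step:raise}\;
    }
  }
}
\Return $(u,p,h)$\;
\end{algorithm}
\vspace{5pt}

\begin{lemma}\label{lem:auction}
Algorithm~\ref{alg} stops after $O((n+m)K)$ iterations. At the end every buyer is content, and:
\begin{enumerate}
\item $u,p,s\ge0$, and $s_{ij}\le1$ whenever $i$ holds $j$.
\item If $p_j>0$, then both halves of $j$ are held.
\item $h_i\le4$. If $h_i=4$, then $u_i>0$ and at most one item held by $i$ is expensive for her.
\item The holding graph is a forest.
\end{enumerate}
\end{lemma}

\begin{proof}
The four properties hold initially, and we check that each iteration preserves them. Step~\ref{step:lower} is applied only when $u_i$ and all the slacks of $i$ are at least $1$. Step~\ref{step:give} can create only an edge of slack $0$, and leaves every held half held. Step~\ref{step:raise} is applied only when both halves of $j$ are held at slack $0$. This gives properties 1 and 2.

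For property 3, note that $h_i$ grows only when $i$ is not content. So when she receives a fourth half, $u_i>0$ and her other three halves are of cheap items. As long as $h_i=4$, the number $u_i$ is fixed, and so is the set of items that are cheap for her. Cancellations can only shrink the set of items that she holds. For property 4, adding an edge to a forest creates at most one cycle, and the cancellation removes it.

Step~\ref{step:lower} is applied at most $nK$ times. Step~\ref{step:raise} is applied only when $p_j=w_{ij}-u_i<K$, hence at most $mK$ times. Let $\Phi\ge0$ be the number of unheld halves plus $\sum_{i,j}h_{ij}s_{ij}$. Initially $\Phi=2m$. Step~\ref{step:lower} does not increase $\Phi$, step~\ref{step:raise} increases it by $2$, and step~\ref{step:give} decreases it by at least $1$. Thus step~\ref{step:give} is applied at most $2m(K+1)$ times.
\end{proof}

Fix the output of the auction. By property 1, $(u,p)$ is a covering of $(N,M)$. Moreover, whenever $i$ holds $j$ we have $w_{ij}-u_i\le p_j\le w_{ij}-u_i+1$, and therefore
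\begin{gather}
v_{ij}\ge u_i+p_j-2,\label{eq:near}\\
p_j\ge u_i\ \text{ if $j$ is expensive for $i$},\qquad
p_j\le u_i\ \text{ if $j$ is cheap for $i$}.\label{eq:cheap}
\end{gather}

\subsection{Three Plans from the Forest}

Root each tree of the holding graph that contains a buyer at one of its buyers. Every other buyer has a \emph{parent item}. She holds exactly one half of it, and her \emph{parent buyer} holds the other.

We give each buyer three \emph{actions}, one for each plan. In an action she may \emph{take} an item that she holds, which will then be offered. She may also \emph{claim} another item that she holds, which will be her backup. A claim is \emph{full} unless it is called \emph{partial}. Her insured utility in the action is
\[
g_i=\begin{cases}
u_i&\text{if she makes a full claim},\\
\min\{u_i,p_j\}&\text{if she makes a partial claim on }j,\\
0&\text{if she makes no claim}.
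\end{cases}
\]
The \emph{score} of the action is $g_i$ plus the price of the item taken, if there is one.

List the items held by buyer $i$ with multiplicity $h_{ij}$. The first entry, $a$, is her parent item if she has one. Since she is content, she is of one of the following types.

\begin{center}
\small
\begin{tabular}{l|l|l|l|l}
Type & List & Action I & Action II & Action III\\\hline
0: $u_i=0$ & $a,b,c$ & take $a$ & take $b$ & take $c$\\
1: $u_i>0$, $h_i=3$ & $a,b,c$ distinct & take $a$, claim $b$ & take $b$, claim $c$ & take $c$\\
2: $u_i>0$, $h_i=3$ & $a,b,b$ & $(*)$ & take $b$, partially claim $a$ & take $b$\\
3: $h_i=4$ & $a,b,c,d$ & $(*)$ & take $c$, claim $d$ & take $d$, claim $c$
\end{tabular}
\end{center}

Here $(*)$ means that she takes the higher-priced of $a$ and $b$, breaking a tie arbitrarily, and claims the other. In type 0 the list may have repetitions or fewer than three entries, and an action whose entry is missing does nothing. In type 3 we order the list so that $a\ne b$ and $c\ne d$. This is possible: with one repeated item use $a,b,b,d$, and with two use $a,b,a,b$.

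\begin{lemma}\label{lem:score}
The scores of the three actions of buyer $i$ sum to at least $\sum_jh_{ij}p_j+2u_i$.
\end{lemma}

\begin{proof}
For types 0 and 1 there is equality. For type 2 the sum is
\[
\max\{p_a,p_b\}+\min\{u_i,p_a\}+2p_b+u_i.
\]
One of $a,b$ is expensive for $i$, so~\eqref{eq:cheap} gives $\max\{p_a,p_b\}\ge\max\{p_a,u_i\}$. The first two terms therefore add up to at least $p_a+u_i$, as required. For type 3 the sum is
\[
p_a+p_b+p_c+p_d-\min\{p_a,p_b\}+3u_i.
\]
By Lemma~\ref{lem:auction}(3), one of the distinct items $a,b$ is cheap for $i$. Hence $\min\{p_a,p_b\}\le u_i$.
\end{proof}

\begin{lemma}\label{lem:color}
The actions can be colored with three colors, each buyer having one action of each color, so that in every color:
\begin{enumerate}
\item An item taken by a buyer is neither taken nor claimed by another buyer.
\item If two buyers claim the same item, then at least one of the claims is partial.
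\end{enumerate}
\end{lemma}

\begin{proof}
Say that an action \emph{uses} an item if it takes or claims it. Two properties can be read from the table.
\begin{itemize}
\item If a buyer holds exactly one half of an item, she uses it in at most two actions and takes it in at most one.
\item A buyer does not use her parent item in action III, and at most partially claims it in action II.
\end{itemize}
Color the actions of each root arbitrarily, and proceed down the trees. Let $k$ be a buyer with parent item $j$ and parent buyer $i$, whose actions are already colored. By the first property, there is a color in which $i$ does not use $j$, and another color in which $i$ does not take $j$. Give these colors to actions I and II of $k$, respectively, and give the remaining color to action III. By the second property, both requirements hold for $j$ in every color. Every item with two holders is treated in this way, and for the other items there is nothing to check.
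\end{proof}

\begin{lemma}\label{lem:three}
Fix a color. Let $Y$ be the set of items taken in this color, and let $g$ be the insured utilities in this color. Together with $(u,p)$, these form a $2n$-plan. Its value is the total score of the actions of this color.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:color}, the buyers and the items they take form a matching. This gives the statement about the value. The matching uses all of $Y$ and every buyer with $u_i>0$, so~\eqref{eq:near} implies~\eqref{eq:P1} with $\gamma=2n$.

For~\eqref{eq:P2}, fix $B\subseteq N$ and consider an item $j$ claimed by a member of $B$. By Lemma~\ref{lem:color}, $j\notin Y$. If $i$ is its only claimant in $B$, match $j$ to $i$; then $v_{ij}\ge g_i-2$ by~\eqref{eq:near}. Otherwise $j$ has two claimants $i,k\in B$, and we may assume that the claim of $k$ is partial. Match $j$ to $i$. Since $g_i\le u_i$ and $g_k\le p_j$,
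\[
v_{ij}\ge u_i+p_j-2\ge g_i+g_k-2.
\]
Each buyer claims at most one item, so we obtain a matching of $B$ into $M\setminus Y$. Its weight is at least $g(B)-2n$.
\end{proof}

\noindent{\bf [Running Example]}
Work with the unscaled values. Let $p_e=p_f=u_1=1$ and $u_2=0$. Let buyer~1 hold both halves of $e$ and one half of $f$, and let buyer~2 hold the other half of $f$. This state has all the properties in Lemma~\ref{lem:auction}. Buyer~1 is of type~2 and buyer~2 is of type~0. In one color both items are offered and nothing is insured. In the other two colors buyer~1 takes one item and has the other as a backup. Each of the three plans has value $2$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:auction}(2), $\sum_{i,j}h_{ij}p_j=2p(M)$. By Lemmas~\ref{lem:score} and~\ref{lem:three}, the values of the three plans sum to at least $2p(M)+2u(N)\ge2W$. Apply Lemma~\ref{lem:plan} to the best of them. Since $W\ge K$, the welfare is at least
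\[
\tfrac23W-4n(m+1)\ \ge\ \tfrac23W-\varepsilon K\ \ge\ (\tfrac23-\varepsilon)W.
\]
All steps take $poly(n,m,1/\varepsilon)$ time and use only the values of the regular buyers.

For the last statement, fix the outsider's valuation. There are finitely many allocations, so for small enough $\varepsilon$ none of them has welfare in $[(\frac23-\varepsilon)W,\frac23W)$.
\end{proof}

\section{Dynamic Pricing with Many Outsiders}\label{sec:many}

In this section we prove Theorem~\ref{thm:many}. We use the identities $\rho^2=1-\rho$ and $\rho(1-\rho)=2\rho-1$. Add $3n$ imaginary items that are worthless to everybody. All our posted prices will be positive, so these items are never bought and need not exist.

\vspace{0.1in}
\noindent{\bf Choosing the Backups.}
Form an auxiliary market with three copies of every regular buyer $i$, whose values are $v_{ij}$, $\rho v_{ij}$ and $\frac\rho2v_{ij}$. Take an optimal matching that matches all the copies, and an optimal covering. Let $p$ be its prices, and let $u_i$ be the coordinate of the first copy of $i$.

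For a fixed buyer $i$, let $j_0,j_1,j_2$ be the items matched to her three copies, in this order. We call $j_0$ her \emph{main item} and $j_1,j_2$ her \emph{backups}. Write $x_t=v_{ij_t}$ and $P_t=p_{j_t}$, suppressing the index $i$. At prices $p$, every copy has a favorite item and nonnegative utility. For the second and third copies this gives
\begin{equation}\label{eq:envy}
P_0-P_1\ge\rho(x_0-x_1),\qquad
\tfrac\rho2(x_1-x_2)\le P_1-P_2\le\rho(x_1-x_2),\qquad
P_2\le\tfrac\rho2x_2 .
\end{equation}
Unmatched items have price $0$, and $u_i=x_0-P_0$. Since $(u,p)$ is a covering of $(N,M)$,
\begin{equation}\label{eq:dual}
W\le\sum_{i\in N}(x_0+P_1+P_2).
\end{equation}

\begin{lemma}\label{lem:golden}
For every regular buyer,
\[
P_0+\min\Big\{x_1-P_1,\ \frac{x_1}2+\frac{x_2}4\Big\}\ \ge\ \rho\,(x_0+P_1+P_2).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:envy}, $P_1+P_2\le2P_2+\rho(x_1-x_2)\le\rho x_1$. Hence
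\[
P_0+x_1-P_1\ge\rho x_0+(1-\rho)x_1=\rho x_0+\rho^2x_1\ge\rho(x_0+P_1+P_2).
\]
For the other term of the minimum, apply in turn the lower bound on $P_0$, the lower bound on $P_1$, and the upper bound on $P_2$ from~\eqref{eq:envy}:
\begin{align*}
P_0+\tfrac12x_1+\tfrac14x_2-\rho(x_0+P_1+P_2)
&\ge(1-\rho)P_1-\rho P_2-(\rho-\tfrac12)x_1+\tfrac14x_2\\
&\ge(\tfrac34-\rho)x_2-(2\rho-1)P_2\\
&\ge(\tfrac\rho2-\tfrac14)x_2\ \ge\ 0.\qedhere
\end{align*}
\end{proof}

\noindent{\bf The Scheme.}
Let $\eta=\varepsilon W/(3n)$. The backups of each buyer are on sale from the start, at the fixed prices
\[
\pi_1=\max\Big\{P_1,\ \frac{x_1}2-\frac{x_2}4\Big\}+2\eta,\qquad \pi_2=\frac{x_2}2+2\eta.
\]
Thus every backup $j$ costs at least $p_j+2\eta$. Items matched to no copy are withheld.

Let $Y$ be the set of main items, and let $Z$ be the set of unsold main items. We maintain a set $A$ of \emph{active} buyers, who have not yet arrived, such that $(u,p)$ is an optimal covering of $(A,Z)$. Initially $(A,Z)=(N,Y)$, and the covering is optimal because the first copies are perfectly matched to $Y$ by tight pairs. Before each arrival we price $Z$ by Lemma~\ref{lem:steer}. There are two cases.
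\begin{itemize}
\item An active buyer $i$ arrives. She can get utility at least $u_i-\eta$ without a backup, whereas any backup, her own or another buyer's, gives her at most $u_i-2\eta$. So she makes a legal choice in $(A,Z)$. We remove her from $A$, and her item, if any, from $Z$.
\item An outsider or an inactive regular buyer arrives and buys $T$. We take an optimal matching of $(A,Z)$, remove $T\cap Z$ from $Z$, and remove from $A$ the buyers matched into $T$.
\end{itemize}
In both cases the covering stays optimal, by Fact~\ref{fact}(1).

\begin{proof}[Proof of Theorem~\ref{thm:many}]
At the end $A=\emptyset$, so $p(Z)=W(\emptyset,Z)=0$. The revenue from main items is therefore at least $p(Y)-n\eta$.

Let $r_i$ be the utility of regular buyer $i$ plus the revenue from her two backups. If $j_1$ is never sold, it was available to her, and $r_i\ge x_1-\pi_1$. If $j_1$ is sold, it yields revenue $\pi_1$. In addition, either $j_2$ is sold and yields $\pi_2$, or her utility is at least $x_2-\pi_2$. So in this case $r_i\ge\pi_1+x_2/2-2\eta\ge x_1/2+x_2/4$. In all cases,
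\[
r_i\ge\min\Big\{x_1-P_1,\ \frac{x_1}2+\frac{x_2}4\Big\}-2\eta.
\]
Different buyers have different backups, and the outsiders have nonnegative utility. By Lemma~\ref{lem:golden} and~\eqref{eq:dual}, the welfare is at least
\[
p(Y)-n\eta+r(N)\ \ge\ \rho W-3n\eta\ =\ (\rho-\varepsilon)W.\qedhere
\]
\end{proof}

\section{Harmful and Harmless Outsiders}\label{sec:known}

In this section the seller knows the outsider's valuation. We begin with the negative results.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $p_e,p_f$ be the first prices posted.
\begin{itemize}
\item If $p_e+p_f\le2$, the outsider comes first and takes both items.
\item If $p_f\ge1$, buyer~2 comes first and takes nothing.
\item Otherwise $p_f<1<p_e$. Buyer~1 comes first and takes $f$.
\end{itemize}
In each case buyer~2 gets value $0$. Buyer~1 and the outsider cannot both get positive value, so the welfare is at most $2=\frac23W$.
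\end{proof}

\begin{proposition}\label{prop:xos}
There is a market with one known XOS outsider in which no dynamic pricing scheme guarantees welfare $W$.
\end{proposition}

\begin{proof}
Take four blocks $t=1,\ldots,4$. Block $t$ has items $e_t,f_t$, a \emph{high} buyer who values each of them at $6$, and a \emph{low} buyer who values only $f_t$, at $1$. Thus $W=28$. The outsider values $T$ at $3\max_t|T\cap\{e_t,f_t\}|$. The adversary always selects an inclusion-minimal demanded bundle, and goes through the blocks in order.

Suppose that the two current prices of block $t$ sum to at most $2$. Then the adversary sends the outsider. Her utility is at least $4$, so she buys both items of some block. That block yields $6$ and each other block yields at most $7$, so the welfare is at most $27$.

Otherwise, as in the previous proof, the adversary sends either the low buyer, who takes nothing, or the high buyer, who takes $f_t$. It then moves to the next block. If this happens in all four blocks, every low buyer gets value $0$. The outsider gets more than $3$ only if some high buyer gets nothing. The welfare is then at most $\max\{24+3,\,18+6\}=27$.
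\end{proof}

For Theorem~\ref{thm:converse} we use two classical facts. A market with gross-substitutes buyers has Walrasian prices~\cite{KC}. At such prices, every optimal allocation gives every buyer a utility-maximizing bundle~\cite{GS}. The perturbation below is in the spirit of~\cite[Lemma 6]{BBS}.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Call the gross-substitutes buyer $0$. Her valuation remains gross-substitutes when items are removed, and Lemma~\ref{lem:steer} applies once she has left. By induction, it suffices to find prices at which every demanded bundle of every buyer extends to an optimal allocation.

Withhold all items outside an inclusion-minimal set that attains the optimal welfare. Now every optimal allocation uses all the items, and gives each regular buyer either nothing or one item of positive value. Fix an optimal allocation $\mathbf O$. An \emph{option} of a regular buyer is a single item or $\emptyset$. Put $\chi_i(o)=0$ if some optimal allocation gives option $o$ to buyer $i$, and $\chi_i(o)=1$ otherwise.

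For $\eta>0$, perturb the values of the regular buyers to
\[
v'_{ij}=v_{ij}+\eta\big(\chi_i(j)-\chi_i(\emptyset)\big),
\]
and add an additive buyer who values each item at $\eta$. For small $\eta$ the new values are nonnegative, because $\chi_i(j)=0$ implies $v_{ij}>0$. The welfare of every originally optimal allocation changes by the same amount, namely $-\eta\sum_i\chi_i(\emptyset)$. Every other allocation, including any that gives an item to the additive buyer, is strictly suboptimal at $\eta=0$. Hence $\mathbf O$ remains optimal for small $\eta$.

Let $p$ be Walrasian prices of the perturbed market. The additive buyer gets nothing in $\mathbf O$, so $p_j\ge\eta$ for all $j$. Buyer $0$ demands $O_0$. Under her original values, each regular buyer $i$ prefers $O_i$ by at least $\eta$ to every option $o$ with $\chi_i(o)=1$.

Now lower the prices of the items in $O_0$ by $\eta/3$, and raise all other prices by $\eta/3$. Then $O_0$ is the only bundle that buyer $0$ demands. All prices are positive, so a regular buyer takes at most one item. She still strictly prefers $O_i$ to every option with $\chi_i(o)=1$, so her choice extends to an optimal allocation.
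\end{proof}

\end{document}
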